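# A Short Proof for the Local Mean Field Equation of Security Investments in Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When a virus can spread through a network, the value of protection to one agent depends on how many others are protected. The Local Mean Field analysis of Lelarge and Bolot quantifies this dependence. Its main theorem states that a recursive distributional equation has a unique solution, that this solution is Bernoulli, and that its parameter is non-increasing in the protected fraction of the population.

We make three contributions. First, we prove the theorem, whenever direct losses have positive probability, from a single one-line inequality. The proof uses no derivative, concavity or iteration, and it gives uniqueness among all laws on the real line. Second, we settle the only other case in the original statement, where everybody is protected and protection excludes direct losses. Uniqueness can fail there, and we determine exactly when it holds. Third, we recover the equilibrium and the price of anarchy under strong protection, for identical risk-neutral agents with Poisson degrees and non-degenerate parameters.

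**Keywords:** Security, Epidemics, Recursive Distributional Equations, Maximum Principle, Price of Anarchy.

## 1. Introduction

A computer can be compromised directly or through an infected neighbor. To decide whether security is worth its price, its owner needs the probability $h$ that a neighbor is infected, as a function of the fraction $\gamma$ of agents who invest. Lelarge and Bolot [6, Proposition 1] characterize $h(\gamma)$ through a Recursive Distributional Equation (RDE) and show that it is monotone. Their conclusions on free riding and tipping rest on this result. Our aim is to prove it more simply.

The proof in [6] reduces the RDE to a scalar equation. It then obtains uniqueness from concavity, and monotonicity from a separate iteration argument. A special case of the model is studied in [5], and a version of the theorem is restated in [4, Proposition 2]. The scalar equation is also that of a defective Galton-Watson process, for which uniqueness of the fixed point is classical; see [7] and its references.

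We replace both arguments of [6] by one observation. The scalar map need not be a contraction, but the same recursion, written for $k$ agents at a time, is linear and contracts the supremum over $k$. The ingredients are old. Powers of a fixed point give a harmonic function of a branching process (see [2] for the classical theory), and taking a supremum is the usual proof of the maximum principle for a killed Markov chain. A different maximum principle for generating functions appears in [3]. Our contribution is to derive the theorem of [6] from these ingredients and to correct its endpoint.

Section 2 recalls the model and Section 3 states the results on the RDE. Section 4 applies them to the investment game, and Section 5 compares the proofs. All proofs are in the Appendix, and the main one is Section 7.1.

## 2. A model for epidemic risks

We use the model of [6]. Each agent is protected (state $S$) with probability $\gamma\in[0,1]$, and unprotected (state $N$) otherwise. A protected agent suffers a direct loss with probability $p^-$, and catches the infection from each infected neighbor with probability $q^-$. For an unprotected agent these probabilities are $p^+$ and $q^+$. Throughout the paper,
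$$0\le p^-\le p^+\le 1,\qquad 0\le q^-\le q^+\le 1,\qquad p^+>0 .$$

One agent in a tree is described by the following random variables:

- $D$ is Bernoulli with parameter $\gamma$ and indicates protection.
- Given $D$, the variables $\phi,\theta_1,\theta_2,\dots$ are independent and Bernoulli. The direct loss $\phi$ has parameter $p^-$ if $D=1$ and $p^+$ if $D=0$. Each contagion variable $\theta_k$ has parameter $q^-$ if $D=1$ and $q^+$ if $D=0$.
- The number of children $N^*$ is independent of the above. Its law on $\{0,1,2,\dots\}$ is arbitrary, with generating function $G(x)=\mathbb E[x^{N^*}]$.

The probability of a direct loss is
$$a=\mathbb E[\phi]=\gamma p^-+(1-\gamma)p^+ .$$
It is positive unless $\gamma=1$ and $p^-=0$. Empty products and $0^0$ are equal to $1$.

## 3. Local Mean Field model

### 3.1 Exact results for trees

An agent stays healthy if it has no direct loss and no child infects it. This gives the RDE
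$$Y\stackrel d= 1-(1-\phi)\prod_{k=1}^{N^*}(1-\theta_kY_k), \tag{1}$$
where the $Y_k$ are i.i.d. copies of $Y$, independent of the other variables (see [1] for background). By a solution we mean any law on $\mathbb R$ satisfying (1). The associated scalar equation is
$$h=1-\gamma(1-p^-)G(1-q^-h)-(1-\gamma)(1-p^+)G(1-q^+h). \tag{2}$$

**Proposition 1.**

*(i) If $\gamma<1$ or $p^->0$, then (2) has exactly one root $h(\gamma)$ in $[0,1]$, and the Bernoulli law with parameter $h(\gamma)$ is the unique solution of (1).*

*(ii) The function $h$ is non-increasing on $[0,1]$. When $p^-=0$, this holds whichever root of (2) in $[0,1]$ is taken as $h(1)$.*

The proof is in Appendix 7.1.

### 3.2 A population with no direct loss

In [6], uniqueness is also asserted for $\gamma=1$ and $p^-=0$. This is false in general. For $N^*=2$ and $q^-=q^+=3/4$, equation (2) becomes
$$h=1-(1-3h/4)^2,$$
whose roots $0$ and $8/9$ both give solutions of (1). The same exception applies to [4, Proposition 2]. Here is the exact criterion, with the convention $0\cdot\infty=0$.

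**Proposition 2.** *Let $\gamma=1$ and $p^-=0$. If*
$$q^-\,\mathbb E[N^*]\le 1\quad\text{and}\quad q^-\,\mathbb P(N^*=1)<1, \tag{3}$$
*then $h=0$ is the only root of (2) in $[0,1]$, and $Y=0$ is the only solution of (1). If (3) fails, then (2) has another root in $[0,1]$ and (1) has another solution.*

The proof is in Appendix 7.2. Together, Propositions 1 and 2 establish [6, Proposition 1] for every choice of parameters for which it is true. From now on we take $h(1)=0$ when $p^-=0$, since an epidemic with no source infects nobody.

## 4. Network externalities and investment in security

As in [6, Section 4], we take Poisson degrees with mean $\lambda$, so that $G(x)=e^{-\lambda(1-x)}$. This is the local model of an Erdős-Rényi graph. Agents are risk neutral, with a common protection cost $c>0$ and a common loss $\ell>0$. Their probabilities of loss in the two states are
$$p^{N,\gamma}=1-(1-p^+)e^{-\lambda q^+h(\gamma)},\qquad p^{S,\gamma}=1-(1-p^-)e^{-\lambda q^-h(\gamma)} .$$
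Protection is therefore worth $c^\gamma=(p^{N,\gamma}-p^{S,\gamma})\ell$.

We call $\gamma$ an equilibrium if nobody gains by switching: $c\le c^\gamma$ if $\gamma>0$, and $c\ge c^\gamma$ if $\gamma<1$. By (2), the average cost per agent is $\gamma c+h(\gamma)\ell$. The price of anarchy $P_a(c)$ is the worst equilibrium cost divided by the optimal cost.

### 4.1 Case 1: Strong protection

**Proposition 3.** *Assume $p^-=q^-=0$, $p^+<1$ and $\lambda q^+>0$. There is exactly one equilibrium $\gamma^*$. It is $1$ if $c\le p^+\ell$, and $0$ if $c\ge h(0)\ell$. In between,*
$$\gamma^*=1-\frac{x\ell}{c},\qquad\text{where}\quad x=\frac1{\lambda q^+}\log\frac{1-p^+}{1-c/\ell},$$
*and $h(\gamma^*)=x$. Moreover,*
$$P_a(c)=\sup_{\gamma\in[0,1]}\frac{\min(c,\,h(0)\ell)}{\gamma c+h(\gamma)\ell}.$$

In the intermediate range this is [6, Proposition 2], obtained there as a limit of games with random costs. Appendix 7.3 gives a direct proof.

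### 4.2 Case 2: Weak protection

If $q^-=q^+=q$, then $c^\gamma=(p^+-p^-)e^{-\lambda qh(\gamma)}\ell$. By Proposition 1 this is non-decreasing in $\gamma$, which is the property behind the multiple equilibria of [5, 6]. If also $p^-=0$ and $\lambda q>1$, condition (3) fails. The value $h(1)=0$ used in [6] is still the natural one, but the RDE alone does not select it.

## 5. Discussion

Write $f(h,\gamma)$ for the right-hand side of (2). The original proof and ours both use the formula for $f$, its monotonicity in $\gamma$, and the intermediate value theorem.

The original proof then differentiates $f$ in $h$ to show that it is monotone and concave. It appeals to the fixed point property of concave functions, with a case distinction at $\gamma=1$. To compare $h(u)$ with $h(v)$, it iterates $f(\cdot,v)$ starting from $h(u)$. It takes $Y$ to be $\{0,1\}$-valued from the outset.

Here one comparison lemma, proved by the single line (6), replaces these steps. Uniqueness, the Bernoulli form and monotonicity are each a direct application of it. We also need no tree construction or limit over generations, as a proof through branching processes would.

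The lemma has a simple interpretation. If a subtree is healthy with probability $s$, then $k$ independent subtrees are all healthy with probability $s^k$. Inspect one of their roots. With probability $a$ it has a direct loss, and the value of $s$ no longer matters. Otherwise we face the same question with a different number of subtrees. The worst discrepancy over all $k$ between two candidate values of $s$ is thus at most $1-a$ times itself, however contagious the epidemic is.

Our results concern the Local Mean Field equations. We do not address the convergence of finite networks to this model, which [6] describes without a general proof.

## 6. References

[1] D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Ann. Appl. Probab.* 15:1047–1110, 2005.

[2] K. B. Athreya and P. E. Ney. *Branching Processes*. Springer, 1972.

[3] D. Bertacchi and F. Zucca. Recent results on branching random walks. arXiv:1104.5085, 2011.

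[4] M. Lelarge. Coordination in network security games: a monotone comparative statics approach. arXiv:1208.3994, 2012.

[5] M. Lelarge and J. Bolot. Network externalities and the deployment of security features and protocols in the Internet. *Proc. ACM SIGMETRICS*, 37–48, 2008.

[6] M. Lelarge and J. Bolot. A local mean field analysis of security investments in networks. *Proc. NetEcon*, 25–30, 2008. Version with proofs: arXiv:0803.3455.

[7] S. Sagitov and C. Minuesa. Defective Galton-Watson processes. arXiv:1612.03588, 2016.

## 7. Appendix

### 7.1 Proof of Proposition 1

Put $Z=1-Y$ and $M=\theta_1+\dots+\theta_{N^*}$. The factors with $\theta_k=0$ are equal to $1$, so (1) reads
$$Z\stackrel d=(1-\phi)Z_1\cdots Z_M, \tag{4}$$
with the $Z_k$ i.i.d. copies of $Z$, independent of $(\phi,M)$. For $s\in[0,1]$, let $g(s)=g_\gamma(s)=\mathbb E[(1-\phi)s^M]$. Conditioning on $D$ and $N^*$ gives
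$$g(1-h)=\gamma(1-p^-)G(1-q^-h)+(1-\gamma)(1-p^+)G(1-q^+h). \tag{5}$$
Thus (2) says that $1-h$ is a fixed point of $g$.

**Lemma.** *Let $a>0$ and $s,t\in[0,1]$. If $s\le g(s)$ and $g(t)\le t$, then $s\le t$.*

*Proof.* Let $\Delta=\sup_{k\ge0}(s^k-t^k)$. The term $k=0$ vanishes, so $\Delta\in[0,1]$. For $k\ge1$,
$$s^k-t^k\le s^{k-1}g(s)-t^{k-1}g(t)=\mathbb E\big[(1-\phi)(s^{k-1+M}-t^{k-1+M})\big]\le(1-a)\Delta. \tag{6}$$
Hence $\Delta\le(1-a)\Delta$, and so $s-t\le\Delta=0$. ∎

*Proof of (i).* The map $g:[0,1]\to[0,1]$ is continuous, so it has a fixed point. Let $z$ be any fixed point. The Bernoulli law with parameter $z$ solves (4).

Now let $Z$ be any solution, and put $s=\mathbb P(Z\ne0)$ and $t=\mathbb P(Z=1)$. A product is non-zero exactly when all its factors are, and it equals $1$ if all its factors do. So (4) gives
$$s=g(s),\qquad t\ge g(t). \tag{7}$$
By the Lemma, $s\le z\le t$. But $t\le s$ by definition, so $s=t=z$. Hence $Z$ is Bernoulli with parameter $z$. As $Z$ and $z$ were arbitrary, both are unique. ∎

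*Proof of (ii).* Let $0\le u<v\le1$. Since $p^-\le p^+$ and $q^-\le q^+$, the coefficient of $\gamma$ in (5) is at least that of $1-\gamma$, so $g_u\le g_v$. Hence $t=1-h(v)$ satisfies $g_u(t)\le g_v(t)=t$. The Lemma applies to $g_u$ because $u<1$. With $s=1-h(u)$, it gives $h(v)\le h(u)$. ∎

### 7.2 Proof of Proposition 2

This is the classical criticality criterion for branching processes [2], and we include the argument. Here $\phi=0$, and given $N^*$ the variable $M$ is binomial with parameters $N^*$ and $q^-$. Condition (3) says that $\mathbb E[M]\le1$ and $\mathbb P(M=1)<1$. Clearly $g(1)=1$, and $Z=1$ solves (4). For $0\le t<1$,
$$R(t):=\frac{1-g(t)}{1-t}=\mathbb E\Big[\sum_{j=0}^{M-1}t^j\Big],$$
and $g(t)\le t$ is equivalent to $R(t)\ge1$.

Suppose that (3) holds. If $\mathbb P(M\ge2)>0$, then $R(t)<\mathbb E[M]\le1$. If not, $R(t)=\mathbb P(M=1)<1$. So $g(t)\le t$ forces $t=1$, and $1$ is the only fixed point. The derivation of (7) did not use $a>0$, so every solution has $\mathbb P(Z=1)=1$.

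Suppose that (3) fails. Either $M=1$ a.s. and $R\equiv1$, or $R(t)\to\mathbb E[M]>1$ as $t\uparrow1$, by monotone convergence. In both cases $g(t)\le t$ for some $t<1$. Since $g(0)\ge0$, there is a fixed point $z\in[0,t]$. The Bernoulli law with parameter $z$ is a second solution of (4). ∎

### 7.3 Proof of Proposition 3

The function $L(y)=1-(1-p^+)e^{-\lambda q^+y}$ is positive and strictly increasing on $[0,1]$, and (2) reads $h=(1-\gamma)L(h)$. The value $h(\gamma)$ therefore determines $\gamma$, so $h$ is strictly decreasing by Proposition 1. Hence $c^\gamma=\ell L(h(\gamma))$ is strictly decreasing, with $c^0=h(0)\ell$ and $c^1=p^+\ell$.

Two equilibria $u<v$ would give $c^u\le c\le c^v$, which is impossible. If $c\le c^1$, then $1$ is an equilibrium, with cost $c$. If $c\ge c^0$, then $0$ is an equilibrium, with cost $h(0)\ell$.

In the remaining case, the stated $x$ satisfies $L(x)=c/\ell$, so $0<x<h(0)$. If we had $L(x)\le x$, then $1-x\le g_0(1-x)$, and the Lemma with $t=1-h(0)$ would give $x\ge h(0)$. Thus $x<L(x)$, and $\gamma^*=1-x/L(x)$ lies in $(0,1)$. Since $x=(1-\gamma^*)L(x)$, we get $h(\gamma^*)=x$ and $c^{\gamma^*}=c$. So $\gamma^*$ is an equilibrium, with cost $\gamma^*c+x\ell=c$.

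In all three cases the equilibrium cost is $\min(c,h(0)\ell)$, which gives the formula for $P_a(c)$. ∎
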